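# A Short Proof of (s, S) Optimality in Robust Stochastic Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual proof that (s, S) policies are optimal carries K-convexity through the dynamic program by checking a three-point inequality case by case. Klabjan, Simchi-Levi and Song rely on this theory for their minimax lot-sizing model with histogram data. We give a self-contained proof of their theorem that replaces the case analysis with one formula. Every inventory level is assigned a price at which no trade is profitable, and the option to order at unit cost c turns a price r into min{r, c}. The proof covers a finite horizon, nonnegative period-dependent costs with a constant fixed cost, and arbitrary nonempty compact, history-dependent sets of distributions on finitely many demand values. The reorder level may be −∞, meaning that no order is placed. This cannot be avoided in general, and it does not occur when the levels of the original proof are defined.

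## 1. Introduction

In the stochastic lot-sizing problem, a manager pays a fixed cost for each order and balances it against holding and backorder costs. Klabjan et al. (2013) study the case in which only histograms of past demand are known. An adversary picks each period's demand distribution from a set that may depend on the demand observed so far. Their main structural result, Theorem 3.1 of their paper, is that a state-dependent (s, S) policy is optimal.

Their proof shows that a worst-case expectation preserves K-convexity and refers to the classical theory for the rest. That theory contains most of the work. It describes the shape of a K-convex function, derives a two-branch formula for the value function, and then verifies K-convexity of that formula according to the positions of three points relative to s.

We work with a two-point inequality instead. Suppose that the manager may sell stock at unit price r, or buy it at the same price plus the fixed cost K. We call r a *price* at inventory level y if no such trade lowers the cost. The proof then has three steps.

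1. Ordering at unit cost c changes a price r into min{r, c}.
2. Prices are carried back one period by averaging them under a worst-case distribution.
3. Where an order is strictly necessary, the price exceeds c. An order is then necessary at every lower level too.

The first step replaces the classical case analysis, and it rests only on subadditivity of the ordering cost. The induction in the first two steps uses no continuity in the inventory level, no growth condition, no optimal order, and neither s nor S. The two levels appear once, at the end. As a result, periods in which ordering never pays need no separate induction.

Section 2 states the model and proves two routine facts about its optimality equation. Section 3 proves the theorem, and Section 4 gives two extensions. No result from inventory theory or robust dynamic programming is assumed. We first discuss earlier work.

### 1.1 Literature Review

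Scarf (1960) introduces K-convexity and proves the classical theorem, and Zabel (1962) removes the need for differentiability. The argument outlined above can be found in Bertsekas (2005, Section 4.2), and it remains in use, e.g., in Chen et al. (2026). Simchi-Levi et al. (2014) show that ordering preserves K-convexity without using the two-branch formula, by distinguishing whether an order is placed at each of two endpoints. Their result is the closest counterpart of our Lemma 3.1.

Veinott (1966) avoids K-convexity by restricting how the minimizers of the one-period costs move over time. Zheng (1991) gives a short proof for stationary infinite-horizon problems. Neither setting contains the present one. Feinberg and Liang (2016) determine, for i.i.d. demand, when an (s, S) rule must give way to not ordering. Perera and Sethi (2023) survey the area.

For minimax models, Notzon (1970) and Ahmed et al. (2007) obtain (s, S) policies when the sets of distributions do not depend on past demand, and Klabjan et al. (2013) allow such dependence. The robust optimality equation is developed by Iyengar (2005) and Nilim and El Ghaoui (2005).

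Several of our ingredients are old. Having a price at every point is equivalent to Scarf's K-convexity (Remark 3.2), so we use his class of functions in a dual form. Fixing a worst-case distribution is the standard way to find a subgradient of a maximum. For K = 0, truncating the marginal value of stock at the purchase cost is familiar from base-stock theory. Our contribution is the observation that the same truncation is valid for K > 0 once marginal values are replaced by prices, together with the resulting proof. We are not aware of an earlier proof along these lines.

## 2. Formulation of the Robust Model

There are $T$ periods, the lead time is zero, and shortages are backlogged. In period $t$ the manager sees the net inventory $x_t\in\mathbb R$ and the vector $\mathbf d_t$ of past demands, and raises the inventory to $y_t\ge x_t$.

Demand takes one of the values $0\le D_{t,1}<\dots<D_{t,M_t}$, which represent the bins of the histogram. After seeing $y_t$, the adversary selects their probabilities from a nonempty compact set $\mathcal P_t(\mathbf d_t)$ of probability vectors. This set need not be convex, and its dependence on $\mathbf d_t$ is arbitrary. Demand $\tilde D_t$ is then drawn, and
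$$x_{t+1}=y_t-\tilde D_t,\qquad \mathbf d_{t+1}=[\mathbf d_t,\tilde D_t].$$

The fixed cost $K$ and the unit procurement, holding and backorder costs $c_t,h_t,b_t$ are nonnegative. Let $\mathbb I(q)$ equal 1 for $q>0$ and 0 otherwise. For all real $r,q,z$, put
$$\varphi_r(q)=K\,\mathbb I(q)+rq,\qquad L_t(z)=h_tz^++b_tz^-,$$
where $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Each $\varphi_r$ is subadditive on $\mathbb R$, since a positive sum has a positive term. The cost of period $t$ is
$$C_t=\varphi_{c_t}(y_t-x_t)+L_t(y_t-\tilde D_t).$$

Both players' choices may be any functions of the past. A policy is *optimal* if, from every period $t$ and state $(x_t,\mathbf d_t)$, it minimizes the worst-case expectation of $\sum_{\tau=t}^T\theta^{\tau-t}C_\tau$, where $\theta\in[0,1]$.

Starting from $V_{T+1}=0$, define
$$U_{t,i}(y,\mathbf d_t)=L_t(y-D_{t,i})+\theta V_{t+1}\big(y-D_{t,i},[\mathbf d_t,D_{t,i}]\big),\tag{1}$$
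$$G_t(y,\mathbf d_t)=\max_{\mathbf P\in\mathcal P_t(\mathbf d_t)}\sum_iP_i\,U_{t,i}(y,\mathbf d_t),\tag{2}$$
$$V_t(x,\mathbf d_t)=\inf_{q\ge0}\big\{\varphi_{c_t}(q)+G_t(x+q,\mathbf d_t)\big\}.\tag{3}$$
These functions are finite and nonnegative. The recursion is the optimality equation of Klabjan et al. (2013), and we include its standard verification.

**Proposition 2.1.** *A policy whose order attains the infimum in (3) in every period and state is optimal.*

*Proof.* Under such a policy, (2) and (3) give
$$E\big[C_\tau+\theta V_{\tau+1}(x_{\tau+1},\mathbf d_{\tau+1})\mid\text{past}\big]\le V_\tau(x_\tau,\mathbf d_\tau)$$
whatever the adversary does. Under an arbitrary policy, the adversary obtains the reverse inequality by choosing a maximizer in (2). Multiply by $\theta^{\tau-t}$, take expectations and sum over $\tau\ge t$. The given policy has worst-case cost at most $V_t(x_t,\mathbf d_t)$, and every policy has worst-case cost at least this value. □

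The next fact is needed only for the existence of the two levels.

**Lemma 2.1.** *The functions $G_t(\cdot,\mathbf d_t)$ and $V_t(\cdot,\mathbf d_t)$ are Lipschitz with constant $\sum_{\tau=t}^T(h_\tau+b_\tau)$. They are nondecreasing on $[B_t,\infty)$, where $B_t=\sum_{\tau=t}^TD_{\tau,M_\tau}$.*

*Proof.* The claims hold for $V_{T+1}$. If they hold for $V_{t+1}$, then each $U_{t,i}$ has both properties with the constants of period $t$, because $y\ge B_t$ implies $y-D_{t,i}\ge B_{t+1}\ge0$. Both properties survive the averages and maximum in (2), and the shifts by $q\ge0$ and infimum in (3). □

## 3. Structure of Optimal Policies

We call $r\in\mathbb R$ a *price* of a function $g:\mathbb R\to\mathbb R$ at $y$ if
$$g(y)\le\varphi_r(u-y)+g(u)\qquad\text{for all }u\in\mathbb R.\tag{4}$$
Prices may be negative and need not be unique. We begin with the effect of ordering on a price.

**Lemma 3.1.** *Let $c\ge0$, $G:\mathbb R\to[0,\infty)$ and $V(x)=\inf_{u\ge x}\{\varphi_c(u-x)+G(u)\}$. If $r$ is a price of $G$ at $y$, then $m=\min\{r,c\}$ is a price of $V$ at $y$.*

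*Proof.* First,
$$V(y)\le\varphi_m(u-y)+G(u)\qquad\text{for all }u\in\mathbb R.$$
Indeed, this holds with $r$ in place of $m$ because $V(y)\le G(y)$. For $u\le y$, lowering $r$ to $m$ can only increase the right side. For $u>y$, it also holds with $c$ in place of $m$ by the definition of $V$, and $m$ is one of $r$ and $c$.

Now let $x$ be arbitrary and $u\ge x$. Subadditivity of $\varphi_m$ and $m\le c$ give
$$V(y)\le\varphi_m(x-y)+\varphi_c(u-x)+G(u).$$
Taking the infimum over $u\ge x$ yields $V(y)\le\varphi_m(x-y)+V(x)$. □

Prices can now be passed backward through the recursion.

**Proposition 3.1.** *For every $t$ and $\mathbf d_t$, the functions $G_t(\cdot,\mathbf d_t)$ and $V_t(\cdot,\mathbf d_t)$ have a price at every point.*

*Proof.* The function $V_{T+1}=0$ has price 0 everywhere. Assume the claim for $V_{t+1}$, and fix $\mathbf d_t$ and $y$. Let $m_i$ be a price of $V_{t+1}(\cdot,[\mathbf d_t,D_{t,i}])$ at $y-D_{t,i}$. Let $a_i\in\{h_t,-b_t\}$ be the slope of a supporting line of the convex function $L_t$ at the same point. Since $\theta K\le K$, the number $\theta m_i-a_i$ is a price of $U_{t,i}$ at $y$.

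Let $\mathbf P$ attain the maximum in (2) at $y$, and put $r=\sum_iP_i(\theta m_i-a_i)$. Omitting $\mathbf d_t$, we have for every $u$
$$G_t(y)=\sum_iP_iU_{t,i}(y)\le\varphi_r(u-y)+\sum_iP_iU_{t,i}(u)\le\varphi_r(u-y)+G_t(u).$$
Thus $r$ is a price of $G_t$ at $y$, and Lemma 3.1 supplies one for $V_t$. □

It remains to read off the policy.

**Theorem 3.1.** *In the model of Section 2, for every $t$ and $\mathbf d_t$ there are levels $S_t(\mathbf d_t)\in\mathbb R$ and $s_t(\mathbf d_t)\in[-\infty,S_t(\mathbf d_t)]$ such that the following policy is optimal: order up to $S_t(\mathbf d_t)$ when $x_t\le s_t(\mathbf d_t)$, and otherwise order nothing. The level $s_t(\mathbf d_t)$ is finite if $b_t>c_t$. If it is finite and $K=0$, the two levels can be taken equal.*

*Proof.* Fix $t$ and $\mathbf d_t$, and let $f(y)=c_ty+G_t(y,\mathbf d_t)$. By Proposition 2.1, it suffices to find levels whose rule minimizes $K\,\mathbb I(u-x)+f(u)$ over $u\ge x$ for every $x$.

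Say that an order is *necessary* at $y$ if $f(y)>K+f(u)$ for some $u>y$. At all other points, ordering nothing is optimal. For a price $r$ of $G_t$ at $y$, inequality (4) reads
$$f(y)\le K\,\mathbb I(u-y)+(r-c_t)(u-y)+f(u)\qquad\text{for all }u.\tag{5}$$
If an order is necessary at $y$, then (5) forces $r>c_t$. Applying (5) again, now to the left of $y$, gives
$$f(x)\ge f(y)+(r-c_t)(y-x)>f(y)\qquad\text{for all }x<y.\tag{6}$$

If an order is nowhere necessary, take $s=-\infty$ and any $S$. Otherwise, (6) shows that $f(x)\to\infty$ as $x\to-\infty$. By Lemma 2.1, $f$ is continuous and eventually nondecreasing, so it has a global minimizer $S$. Let $s\le S$ be the smallest point with $f(s)\le K+f(S)$. By continuity, $f(s)=K+f(S)$.

For $x\le s$ we have $f(x)\ge K+f(S)$, so ordering up to $S$ is optimal. No order is necessary at any $y>s$, since (6) would give
$$f(s)>f(y)>K+f(S)=f(s).$$
This proves that the rule is optimal.

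If $b_t>c_t$, then $f(y)\ge(b_t-c_t)|y|$ for $y\le0$. An order is therefore necessary at all sufficiently negative $y$, and $s$ is finite. If $s$ is finite and $K=0$, then $s$ itself minimizes $f$ and can serve as $S$. □

The following remarks compare the theorem with its original form. The proof does not depend on them.

**Remark 3.1.** The value $s=-\infty$ cannot be excluded. If $T=1$, demand is zero and $b_1<c_1$, then $f$ is strictly increasing and every positive order is suboptimal.

Klabjan et al. (2013) take $S$ to be a minimizer of $f$ and $s$ to be the smallest solution of $f(s)=K+f(S)$ with $s\le S$, tacitly assuming that both exist. Whenever they do, our proof gives these same finite levels. To see this, note that $f(x)\ge f(s)$ for $x<s$. This is clear if $K=0$. If $K>0$, then (5) with $y=s$ and $u=S$ gives $r\ge c_t$, and (5) with $u=x$ gives the inequality. By minimality of $s$ it is strict. Hence an order is necessary at every $x<s$, and $s$ is the level constructed above.

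**Remark 3.2.** Inequality (4) says that
$$\frac{g(y)-g(x)}{y-x}\le-r\le\frac{K+g(z)-g(y)}{z-y}\qquad\text{for all }x<y<z.$$
Such an $r$ exists exactly when every quotient on the left is at most every quotient on the right. Requiring this at each $y$ is the usual definition of K-convexity. Proposition 3.1 therefore also recovers the K-convexity of the cost-to-go functions. Scarf's definition for differentiable functions is the half $u>y$ of (4) with $r=-g'(y)$. A price must satisfy both halves, but it is not tied to the derivative.

## 4. Conclusions and Extensions

The (s, S) structure of the robust model follows from two operations on prices: averaging under a worst-case distribution and truncation at the procurement cost. Since the sets of distributions need only be nonempty and compact, the theorem includes the Bayesian and chi-square models of Klabjan et al. (2013). Their conic formulations and convergence results are separate matters that we have not revisited.

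The proof also allows fixed costs $K_t\ge0$ that satisfy the customary condition $K_t\ge\theta K_{t+1}$. One uses $K_t$ in the definition of $\varphi_r$ in period $t$, and this condition replaces $\theta K\le K$ in Proposition 3.1.

Theorem 3.1 holds for lost sales as well, provided that $\theta c_{t+1}\le h_t+b_t$ for $t<T$. Klabjan et al. (2013) mention the robust lost-sales model without a fixed cost, and Shreve (1976) treats a fixed cost with known distributions. Here $V_{t+1}$ in (1) is evaluated at $(y-D_{t,i})^+$, which leaves the proofs in Section 2 unchanged. In Proposition 3.1, put $z=y-D_{t,i}$ and let $m$ be the price of $V_{t+1}$ at $z^+$ supplied by Lemma 3.1, so that $m\le c_{t+1}$. For $t=T$ take $m=0$. Write
$$L_t(w)+\theta V_{t+1}(w^+)=\big[L_t(w)-\theta mw^+\big]+\theta\big[V_{t+1}(w^+)+mw^+\big].$$
The first bracket is convex in $w$ because $-b_t\le h_t-\theta m$. The second has price 0 at $z$ because $\mathbb I(w^+-z^+)\le\mathbb I(w-z)$. Hence $U_{t,i}$ again has a price at $y$, and the rest of the proof applies as written.
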